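# Stochastic versus Deterministic Sampling in Nonmyopic Gaussian Process Optimization with Macro-Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples per planning stage are needed for $\epsilon$-Bayes-optimal *macro-action Gaussian process optimization* (Macro-GPO). Consider $H$ stages, at most $A$ macro-actions of length $\kappa$ per stage, prior variance at most $\sigma^2$, and $\epsilon\le\kappa\sigma H$. We show that independent sampling needs $N_{\rm iid}=\Theta(\kappa^2\sigma^2H^3\ln A/\epsilon^2)$ samples, whereas the known bound grows as $\kappa^{2H}$. For long macro-actions and horizons, no randomized sampling rule with nonnegative weights saves more than a polylogarithmic factor. The best deterministic rule, even one tailored to the covariance function and the macro-actions, needs $\min\{A^H,N_{\rm iid}^{\kappa/4}\}^{1+o(1)}$ samples as $H\to\infty$, provided that $A$ is fixed and $N_{\rm iid}$ is subexponential in $H$. An exponential separation between stochastic and deterministic sampling already occurs for the squared exponential covariance function on a line.

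## I. Introduction

Nonmyopic *Bayesian optimization* (BO) selects each input with regard to the evaluations that remain in the budget. Kharkovskii, Ling, and Low [1] lengthen the feasible lookahead by planning over macro-actions, each of which gathers $\kappa$ observations of a *Gaussian process* (GP). Every stage of their Bellman equations contains a $\kappa$-dimensional Gaussian expectation, which is replaced by an average over $N$ samples. The search tree has about $(AN)^H$ nodes, so $N$ governs the cost of planning.

Three ways of choosing the samples are compared in [1]. Stochastic sampling achieves expected loss $\epsilon$ with $N=\mathcal O(\kappa^{2H}\epsilon^{-2}\log(\kappa A/\epsilon))$, where the constant hides $H!$ and a $2H$-th power of the signal-to-noise ratio. Using only the most likely observation, as in [3], incurs a value error of $\mathcal O(\kappa^{H+1/2})$. The deterministic grid of [2] needs exponentially many samples in $\kappa$, which is the reason given in [1] for randomizing. No lower bounds are given. In particular, a better deterministic rule might make randomization unnecessary.

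Other work does not settle this. Sparse sampling [4] gives upper bounds for bounded rewards. Recent bounds for scenario trees [5] approximate the whole distribution, which takes at least order $\epsilon^{-\kappa}$ samples per stage. Gauss–Hermite and quasi-Monte Carlo rules are used in nonmyopic BO [6], [7], and multilevel estimators have been analyzed for short lookaheads [8]. Deterministic integration of general convex functions of $\kappa$ variables has rate $N^{-2/\kappa}$ [9] and suffers from the curse of dimensionality [10]. These last two results are the closest to ours. They do not transfer directly, because Macro-GPO has a restricted family of value functions and a rule can be adapted to that family. We therefore ask: *How few samples per stage can any sampling rule use, and how much does randomization help?*

This paper answers both parts in terms of one scale, $\theta=\kappa\sigma H^{3/2}\sqrt{\ln A}$. In the ranges stated in Section III, the worst-case loss behaves as follows:

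(a) With $N$ independent samples, it is $\Theta(\theta/\sqrt N)$. Other randomized rules gain at most a factor of order $\ln 2N$.

(b) With the best $N$ deterministic samples, it is $\theta N^{-2/\kappa}$ up to logarithmic factors. Until $N$ is exponential in $\min\{\kappa,H\ln A\}$, no such rule beats the single most likely observation by more than a constant factor.

(c) The deterministic barrier ends near $N=A^H$. For fixed $H$, $A$, and $\sigma/\epsilon$, some deterministic rule needs only $\mathcal O(\kappa^2\log\kappa)$ samples.

## II. Modeling the Task Environment with Gaussian Processes

### A. Notations and Preliminaries

We use the model of [1]. In stage $t=1,\dots,H$, an agent executes a macro-action $s_t$, which is a sequence of $\kappa$ input locations, and observes measurements $z_t\in\mathbb R^\kappa$. The available macro-actions depend on the last location visited. There are between $1$ and $A$ of them, and $A,H\ge2$. The prior data $d_0$ consist of locations $s_0$ and measurements $z_0$. The data after stage $t$ are denoted by $d_t$. A *path* is a feasible sequence of macro-actions.

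Norms are Euclidean, and $\xi$ denotes a standard Gaussian vector. The symbols $c,C$ denote positive universal constants that may change between occurrences.

### B. Gaussian Process (GP)

The phenomenon is a zero-mean GP with variance at most $\sigma^2$ at every location. Measurements have independent Gaussian noise of variance $\sigma_n^2>0$. The *squared exponential* (SE) covariance function on the line is $\sigma^2\exp(-(s-s')^2/(2\ell^2))$.

Let $\mu_t$ and $\Sigma_t$ be the posterior mean and covariance of $z_t$ given $d_{t-1}$ and $s_t$, and let $\Psi_t$ be the Cholesky factor of $\Sigma_t$. Write
$$z_t=\mu_t+\Psi_tx_t .$$
Under any policy, the *innovation* $x_t$ is standard Gaussian and independent of the past. The reward in stage $t$ is $\mathbf 1^\top\mu_t+0.5\beta\ln|I+\sigma_n^{-2}\Sigma_t|$, where $\beta\ge0$. The second term depends only on locations.

An *environment* specifies the domain, covariance function, noise variance, macro-actions, $\beta$, and $s_0$. It does not specify $z_0$. Define
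$$L\triangleq\kappa\sigma H,\qquad \theta\triangleq L\sqrt{H\ln A}.$$

## III. Sample Complexity of Macro-GPO

### A. Problem Formulation

The next two lemmas, proved in Appendix A, describe which planning problems occur.

**Lemma 1.** *The total reward along a complete path $p$ is $F=b_p+\langle g_p,x_{1:H}\rangle$, where $b_p$ does not depend on the innovations, $g_p$ depends only on $p$ and the environment, and $\|g_p\|\le L$.*

**Lemma 2.** *Suppose that a rooted tree is given with at most $A$ children per node and all leaves at depth $H-r-1$, where $r\ge1$. Suppose that each leaf $p$ has a vector $g_p\in\mathbb R^{\kappa(H-r-1)}$ with $\|g_p\|\le\kappa\sigma r/2$. Then, there is an environment whose complete paths correspond to these leaves and whose total reward is $b_p+\langle g_p,x_{1:H-r-1}\rangle$. Every vector of offsets $(b_p)$ is produced by some $z_0$.*

We include past rewards in the values, which changes no decision. The Bayes-optimal values are then $V_H^*=F$ and
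$$V_t^*(d_t)=\max_aQ_t^*(d_t,a),\qquad Q_t^*(d_t,a)=\mathbb E\,V^*_{t+1}(d_t,a,\xi),\tag{1}$$
where $(d_t,a,x)$ extends $d_t$ by macro-action $a$ and innovation $x$.

A *sampling rule* of size $N$ assigns points $x^1,\dots,x^N\in\mathbb R^\kappa$ and real weights $w_1,\dots,w_N$ with sum $1$ to every chance node of the search tree. It computes $\hat V_H=F$ and
$$\hat V_t(d_t)=\max_a\hat Q_t(d_t,a),\qquad \hat Q_t(d_t,a)=\sum_{i=1}^Nw_i\hat V_{t+1}(d_t,a,x^i).\tag{2}$$
In each stage, the agent builds such a tree and executes a maximizing macro-action.

The points and weights may depend on the entire environment, the path so far, and the position of the node in the tree. They may not depend on measured values. The simulated measurements $\mu_t+\Psi_tx^i$ still follow the posterior mean. This definition covers the grids of [2], most likely observations, Gauss–Hermite rules, sparse grids, and Monte Carlo with a fixed seed.

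A *randomized* rule draws its points and weights at random, with arbitrary dependence between nodes. The *i.i.d.* rule uses equal weights and fresh standard Gaussian points everywhere. It is the stochastic sampling of [1], without the fallback to most likely observations.

The *loss* of a rule is $V_0^*(d_0)-\mathbb E F$. By telescoping, it equals the expected sum of the gaps $V_t^*-Q_t^*$ of the executed macro-actions. Define
$$\mathcal L(N)\triangleq\sup_{\text{environment}}\ \inf_{\text{rule}}\ \sup_{z_0}\ \text{loss}.$$
We write $\mathcal L_{\rm iid}$ for the i.i.d. rule, $\mathcal L_{\rm rand}$ for randomized rules with nonnegative weights, and $\mathcal L_{\rm det}$ for deterministic rules. Let $N_{\rm iid}(\epsilon)$ and $N_{\rm det}(\epsilon)$ be the least $N$ for which the corresponding quantity is at most $\epsilon$.

### B. Stochastic Sampling

Our first result is tight in all parameters simultaneously (Appendix B).

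**Theorem 1.**

*(a) If $N\ge25H\ln A$, then $\mathcal L_{\rm iid}(N)\le11\,\theta/\sqrt N$.*

*(b) If $H\ge3$, then $\mathcal L_{\rm iid}(N)\ge c\,\theta/\sqrt N$ for every $N$, even over SE environments on the line.*

*Consequently, for $H\ge3$ and $\epsilon\le L$,*
$$N_{\rm iid}(\epsilon)=\Theta\big(\kappa^2\sigma^2H^3\ln A/\epsilon^2\big).$$

*Remark 1.* The condition $\epsilon\le L$ asks for a loss of at most $\sigma$ per observation. Lemma 1 removes the exponential factors of [1], which come from measuring sensitivity to raw measurements. The exponent $3$ takes more work, because errors cannot be bounded separately in each stage. We use a dynamic form of Gaussian transportation inequalities [12], [13] and a total variance argument in the spirit of [14].

Antithetic samples, common random numbers, and randomized quasi-Monte Carlo cannot improve this rate by much when macro-actions are long (Appendix C).

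**Theorem 2.** *Suppose that $H\ge30$, $\ln A\le N\le A^{H/20}$, and $\kappa\ge C\ln^3(2N)$. Then,*
$$\mathcal L_{\rm rand}(N)\ge\frac{c\,\theta}{\sqrt N\,\ln(2N)}.$$

The proof hides random bits that $N$ samples cannot all reveal, following Bakhvalov [11]. It then shows that the maxima in (2) make the resulting errors add up across stages.

### C. Deterministic Sampling

Two different rules provide the upper bounds (Appendix D).

**Theorem 3.**

*(a) For every integer $n\ge1$, a product rule gives $\mathcal L_{\rm det}(n^\kappa)\le C\theta\ln(2\kappa n)/n^2$. The most likely observation alone has loss at most $\sqrt2\,\theta$.*

*(b) For $\epsilon\le L$, $\;N_{\rm det}(\epsilon)\le CA^{H-1}H^4(L/\epsilon)^2\ln(H\theta/\epsilon)$.*

Below the threshold in (b), the product rule is nearly optimal (Appendix E).

**Theorem 4.** *Suppose that $H\ge30$ and $N\le A^{H/20}$, and let $n=N^{1/\kappa}$.*

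*(a) If $\ln A\le\kappa$, then $\mathcal L_{\rm det}(N)\ge c\,\theta/(n^2\ln2n)$.*

*(b) Let a length-scale, a noise level $\sigma_n\le\sigma$, and a bound $B<\infty$ be given. There is an SE environment on the line with the following property. Every deterministic rule whose nodes have nonnegative weights, weighted mean zero, and points of norm at most $B$ loses at least $cL/(n^2\sqrt{\ln2n})$ for some $z_0$.*

*Remark 2.* If also $N\le e^\kappa$, the loss in (a) is $\Theta(\theta)$, the same order as with one sample. The loss in (b) is then a constant multiple of $\sigma$ per observation. By Theorem 1, any fixed multiple of $\sigma$ per observation is attained with $\mathcal O(H\ln A)$ stochastic samples.

The idea behind Theorem 4 is as follows. After $k$ stages, the tree contains $N^k$ scenarios along a given path. If the remaining task is to pick a destination, at most $N^k$ destinations are ever picked. Unfavorable prior measurements on the way to all other destinations leave the planner's estimate unchanged. The true value drops, and Shannon's rate–distortion bound says by how much.

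Together, these arguments determine the exponent of the deterministic sample complexity (Appendix F).

**Theorem 5.** *Suppose that $A$ is fixed and $H\to\infty$, while $\kappa$, $\sigma$, and $\epsilon$ vary arbitrarily subject to $\epsilon\le L$ and $\ln(\theta/\epsilon)=o(H)$. Then,*
$$N_{\rm det}(\epsilon)=\min\big\{A^H,\ (\theta/\epsilon)^{\kappa/2}\big\}^{1+o(1)}=\min\big\{A^H,\ N_{\rm iid}(\epsilon)^{\kappa/4}\big\}^{1+o(1)}.$$

## IV. Discussion

Remark 3 of [1] contrasts polynomially many stochastic samples with an exponentially large grid, treating $H$ as a constant. Theorem 3(b) shows that, for constant $H$ and $A$, this contrast is due to the choice of grid. Theorems 4 and 5 show that it becomes unavoidable when $H$ grows with $\kappa$. For fixed $\kappa$, Theorem 5 places the crossover at $\kappa=4$: deterministic rules need fewer samples than the i.i.d. rule when $\kappa\le3$, and more when $\kappa\ge5$.

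The results are worst-case statements about planners of the form (2). They do not cover samples chosen using the offsets $b_p$, or estimators that combine several trees as in [8]. Theorems 2, 4(a), and 5 use specially designed covariance functions, and Theorem 1(b) uses a large noise variance. The rule in Theorem 3(b) is obtained by the probabilistic method.

## V. Conclusion

The sample size of [1] can be lowered to $\Theta(\kappa^2\sigma^2H^3\ln A/\epsilon^2)$, and no further for independent sampling. In the regime of Theorem 5, removing the randomness raises this number to the power $\kappa/4$, until it reaches the number of macro-action sequences. It remains open whether the logarithmic gap in Theorem 2 can be closed.

## References

[1] D. Kharkovskii, C. K. Ling, and B. K. H. Low, "Nonmyopic Gaussian process optimization with macro-actions," arXiv:2002.09670, 2020.

[2] C. K. Ling, K. H. Low, and P. Jaillet, "Gaussian process planning with Lipschitz continuous reward functions," *AAAI*, 2016.

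[3] R. Marchant, F. Ramos, and S. Sanner, "Sequential Bayesian optimisation for spatial-temporal monitoring," *UAI*, 2014.

[4] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[5] G. Ch. Pflug and A. Pichler, "Approximation of multistage stochastic processes," arXiv:2611.35763, 2026.

[6] S. Jiang et al., "Efficient nonmyopic Bayesian optimization via one-shot multi-step trees," arXiv:2006.15779, 2020.

[7] E. H. Lee et al., "Efficient rollout strategies for Bayesian optimization," arXiv:2002.10539, 2020.

[8] S. Yang et al., "Accelerating look-ahead in Bayesian optimization: Multilevel Monte Carlo is all you need," arXiv:2402.02111, 2024.

[9] C. Katscher, E. Novak, and K. Petras, "Quadrature formulas for multivariate convex functions," *J. Complexity*, 1996.

[10] A. Hinrichs, E. Novak, and H. Woźniakowski, "The curse of dimensionality for monotone and convex functions of many variables," arXiv:1011.3680, 2010.

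[11] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," *Vestnik MGU*, 1959.

[12] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, 1999.

[13] J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko, "Causal transport in discrete time and applications," *SIAM J. Optim.*, 2017.

[14] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, 2013.

[15] G. Pagès and B. Wilbertz, "Intrinsic stationarity for vector quantization: Foundation of dual quantization," *SIAM J. Numer. Anal.*, 2012.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford, 2013.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, Wiley, 2006.

[18] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. AMS*, 1990.

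## Appendix A. Proofs of Lemmas 1 and 2

The standard facts (F1)–(F4) used in the appendices are stated in Appendix G.

*Proof of Lemma 1.* Fix a path. Each $\mathbf 1^\top\mu_t$ is affine in $x_{1:t-1}$, and its linear part depends only on covariances. The norm of that linear part is the standard deviation of $\mathbf 1^\top\mu_t$ given $d_0$. This variable is a conditional expectation of a sum of $\kappa$ GP values, so its standard deviation is at most $\kappa\sigma$. Sum over $t$. ∎

*Proof of Lemma 2.* Take $\beta=0$, $\sigma_n^2=\sigma^2/H$, and $\gamma=\sqrt{H/(H+1)}$. Each edge of the tree is a macro-action with its own $\kappa$ locations. All these locations have independent $\mathcal N(0,\sigma^2)$ values, so each edge has reward zero. After the measurements on the way to leaf $p$, the vector $y$ of values along that path has posterior distribution $\mathcal N(\sigma\gamma x,\ \sigma^2I/(H+1))$, where $x=x_{1:H-r-1}$.

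From leaf $p$, the agent must visit a *gate* and then $r$ *targets*, all specific to $p$. It measures each of them $\kappa$ times. The gate has an independent $\mathcal N(0,\sigma^2)$ value and belongs to $s_0$. Its prior measurement therefore sets its reward to any desired $b_p$.

Target $i$ has value $\langle\alpha,y\rangle+\zeta_i$, where
$$\alpha=\frac{g_p}{\kappa r\sigma\gamma},\qquad \zeta\sim\mathcal N\big(0,\ v(rI-\mathbf 1\mathbf 1^\top)\big),\qquad v=\frac{\|\alpha\|^2\sigma^2}{H+1},$$
and $\zeta$ is independent of everything else. Its variance is at most $2\|\alpha\|^2\sigma^2\le\sigma^2$. On arrival, the posterior covariance of the targets is $v\mathbf 1\mathbf 1^\top+v(rI-\mathbf 1\mathbf 1^\top)=vrI$. Measuring one target thus does not change the mean of another. Each target stage has reward $\kappa\sigma\gamma\langle\alpha,x\rangle=\langle g_p,x\rangle/r$. ∎

## Appendix B. Proof of Theorem 1

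For fixed data, let $\bar V_t=\mathbb E\hat V_t$ and $\bar Q_t=\mathbb E\hat Q_t$, where the expectation is over the sampled tree.

**Lemma 3.** *$\hat V_t$ and $\hat Q_t$ are $(L/\sqrt N)$-Lipschitz functions of the vector of all samples in their trees.*

*Proof.* Fix one macro-action at each decision node. The resulting value is the average of $F$ over all sequences of sample indices. Each sample lies on at most a fraction $1/N$ of these sequences. By Lemma 1 and Cauchy–Schwarz, a perturbation $u$ of the samples changes this average by at most $L\|u\|/\sqrt N$. Taking the maximum over the fixed choices preserves the bound. ∎

For $\lambda>0$, define $K_H^\lambda=F$ and
$$K_t^\lambda(d_t)=\max_a\mathbb E\sup_v\Big[K^\lambda_{t+1}(d_t,a,\xi+v)-\frac{\|v\|^2}{2\lambda}\Big].$$
By induction, $K_t^\lambda$ is convex and $L$-Lipschitz in $x_{1:t}$.

**Lemma 4.** *For all data, $V_t^*\le K_t^\lambda\le V_t^*+\lambda L^2/2$ and $V_t^*\le\bar V_t\le V_t^*+\sqrt2\,\theta/\sqrt N$.*

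*Proof.* The lower bounds follow by induction, using $v=0$ and Jensen's inequality, respectively. We claim that, for every path and every shift $u$ of the past innovations,
$$K_t^\lambda(x_{1:t}+u)-\frac{\|u\|^2}{2\lambda}\le V_t^*(x_{1:t})+\frac{\lambda L^2}2 .$$
For $t=H$, this says $\langle g_p,u\rangle-\|u\|^2/(2\lambda)\le\lambda L^2/2$, which holds by Lemma 1. For the induction step, apply the claim at $t+1$ to the shift $(u,v)$. Then take the supremum over $v$, the expectation over $\xi$, and the maximum over $a$. Setting $u=0$ proves the bound on $K_t^\lambda$.

Next, let $W_t=\lambda^{-1}\ln\mathbb Ee^{\lambda\hat V_t}\ge\bar V_t$. Jensen's inequality and the independence of the $N$ subtrees give
$$e^{\lambda NW_t}\le\mathbb Ee^{\lambda N\hat V_t}\le\sum_a\big(\mathbb Ee^{\lambda W_{t+1}(d_t,a,\xi)}\big)^N .$$
By induction and the first inequality in (F2), $W_t\le K_t^\lambda+(H-t)\ln A/(\lambda N)$. Hence $\bar V_t-V_t^*\le\lambda L^2/2+H\ln A/(\lambda N)$. Minimize over $\lambda$. ∎

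*Main proof of (a).* Let $\eta=\sqrt{H\ln A/N}\le1/5$ and $\lambda=\eta/(4L)$. Let $d_t$ and $a_{t+1}$ now denote the actual data and choices of the agent. By Lemma 4, the loss is at most
$$\Delta\triangleq\bar V_0-\mathbb EF=\sum_{t<H}\mathbb E\delta_t,$$
where
$$\delta_t\triangleq\bar V_t(d_t)-\mathbb E[\bar V_{t+1}(d_{t+1})\mid d_t]=\mathbb E\big[(\hat Q_t-\bar Q_t)(d_t,a_{t+1})\mid d_t\big].$$
The quantity $\Delta$ is finite, and $\delta_t\ge0$ because $\bar V_t\ge\max_a\bar Q_t$.

Define $\psi_t(d,a)=\ln\mathbb E\exp\{\lambda(\bar V_{t+1}(d,a,\xi)-\bar Q_t(d,a))\}$. For fixed $d$ and $a$, Lemma 3 and (F1) show that
$$Z_a=\lambda N(\hat Q_t-\bar Q_t)(d,a)-N\psi_t(d,a)-\lambda^2L^2/2$$
satisfies $\mathbb Ee^{Z_a}\le1$. Thus $\mathbb E\max_aZ_a\le\ln A$. Summing over stages gives
$$\Delta\le\frac1\lambda\sum_t\mathbb E\psi_t(d_t,a_{t+1})+\frac{\lambda L^2H}{2N}+\frac{\eta^2}{\lambda}.\tag{3}$$

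To bound the sum, write $\bar V_t=K_t+U_t-L/2$ with $K_t=K_t^{1/L}$. Lemma 4 gives $0\le U_t\le L$. Let $\nabla$ denote the gradient in the latest innovation. Convexity implies that, for every $a$,
$$K_t(d_t)\ge\mathbb E\Big[K_{t+1}(d_t,a,\xi)+\frac{\|\nabla K_{t+1}(d_t,a,\xi)\|^2}{2L}\Big].$$
Therefore $K_t(d_t)$ is a supermartingale, and
$$\sum_t\mathbb E\|\nabla K_{t+1}\|^2\le2L(K_0-\mathbb EF)\le L^2+2L\Delta.\tag{4}$$
The supermartingale property gives $\mathbb E[U_{t+1}\mid d_t]\ge U_t-\delta_t$, so $\mathbb E[U_{t+1}\mid d_t]^2\ge U_t^2-2L\delta_t$. Telescoping yields
$$\sum_t\mathbb E\operatorname{Var}(U_{t+1}\mid d_t,a_{t+1})\le\sum_t\mathbb E\operatorname{Var}(U_{t+1}\mid d_t)\le L^2+2L\Delta.\tag{5}$$

Now fix $d_t$ and $a_{t+1}$. By Cauchy–Schwarz and the second inequality in (F2),
$$\begin{aligned}\psi_t&\le\tfrac12\ln\mathbb Ee^{4\lambda^2\|\nabla K_{t+1}\|^2}+\tfrac12\ln\mathbb Ee^{2\lambda(U_{t+1}-\mathbb EU_{t+1})}\\&\le2(e-1)\lambda^2\,\mathbb E\|\nabla K_{t+1}\|^2+2(e-2)\lambda^2\operatorname{Var}U_{t+1}.\end{aligned}$$
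The last step uses $2\lambda L\le1$, together with $e^u\le1+(e-1)u$ on $[0,1]$ and $e^u\le1+u+(e-2)u^2$ for $u\le1$.

By (4) and (5), the sum in (3) is at most $5\lambda^2(L^2+2L\Delta)$. Hence $\Delta\le5.3\,\eta L+2.5\,\eta\Delta$, and so $\Delta\le11\eta L=11\theta/\sqrt N$. ∎

*Main proof of (b).* Take $\beta=0$ and $\sigma_n^2=\kappa H\sigma^2$. Every macro-action measures one location $\kappa$ times. The agent has two initial choices:

- The *safe* choice starts a forced chain of $H$ distinct locations, the first of which belongs to $s_0$.
- The *risky* choice enters a cluster of $A$ locations. In each later stage, any of them may be measured.

First consider the limit in which the cluster shrinks to a point and all other distances tend to infinity. The safe total reward is a constant $b$, which we can set through $z_0$. The cluster has posterior variance $\sigma^2H/(H+t)$ after $t$ stages, so each stage lowers it by at least $\sigma^2/(4H)$. Every risky path therefore has total reward $\sum_t\gamma_tX_t$, where $X_t$ is a fixed unit projection of $x_t$ and $\gamma_t\ge\kappa\sigma(H-t)/(2\sqrt H)$. Its true value is zero.

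At each decision node inside the cluster, bound the maximum in (2) from below by the macro-action with the largest sample mean of $X_t$. The expected maximum of $A$ independent standard Gaussians is at least $c\sqrt{\ln A}$. Thus
$$m\triangleq\mathbb E\hat Q_0(\text{risky})\ge c\sqrt{\ln A/N}\sum_{t=2}^{H-1}\gamma_t\ge c\,\theta/\sqrt N.$$
By Lemma 3 and (F1), this estimate has variance at most $L^2/N\le Cm^2$. Cantelli's inequality shows that it exceeds $m/2$ with probability at least $c$. With $b=m/2$, the loss is at least $cm$.

Since $\sigma_n>0$, the coefficients $b_p,g_p$ are continuous in the covariance matrix. The event above is defined by a strict inequality. By Fatou's lemma, SE environments sufficiently near the limit retain half of this bound. ∎

## Appendix C. Proof of Theorem 2

Let $M=8N$. There are unit vectors $u_0,\dots,u_M\in\mathbb R^\kappa$ whose pairwise inner products are at most $1/(4\ln M)$. Indeed, by Hoeffding's inequality, normalized random sign vectors have this property with positive probability once $\kappa\ge96\ln^3M$. For a set $S$ of these vectors with $u_0\in S$, let $f(S)=\mathbb E\max_{u\in S}\langle u,\xi\rangle$.

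**Lemma 5.** *Adding a new vector to $S$ increases $f(S)$ by at least $\delta\triangleq c/(M\sqrt{\ln M})$.*

*Proof.* Let $u$ be the new vector and $X=\langle u,\xi\rangle$. Define $t$ by $P(X>t)=1/(2M)$, so that $1\le t\le\sqrt{2\ln M}$. For each other vector $v$, write $\langle v,\xi\rangle=\langle u,v\rangle X+Z_v$. The $Z_v$ are jointly independent of $X$, and all are at most $t$ with probability at least $1/2$. If in addition $X\ge t+3/t$, then
$$X-\langle v,\xi\rangle\ge\Big(1-\frac1{2t^2}\Big)\Big(t+\frac3t\Big)-t\ge\frac1t .$$
Finally, $P(X>u')$ is of order $e^{-u'^2/2}/u'$ for $u'\ge1$. Hence $P(X\ge t+3/t)\ge cP(X>t)$. ∎

*The environment.* Put $j=\lceil\log_A(M+1)\rceil$ and $k=\lfloor H/(2j+2)\rfloor$. The hypotheses give $j+1\le H/20+5.2\le H/2$, so $k\ge1$ and $k\ge cH/\ln(2N)$.

Stage 1 offers a safe path with constant total reward and a risky branch. In the risky branch, the next $k$ stages choose $a_1,\dots,a_k\in\{1,\dots,A\}$. The following $kj$ stages choose vectors $v_1,\dots,v_k$ from $\{u_0,\dots,u_M\}$. This leaves $r\ge H/3$ in Lemma 2. Let $\omega=\kappa\sigma r/(2\sqrt k)$.

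For every sequence $a_{1:l}$, independently draw a set $S_{a_{1:l}}$. It contains $u_0$, and it contains each other vector independently with probability $1/2$. Give each risky leaf the total reward
$$\omega\sum_{l=1}^k\big[\langle v_l,x_{l+1}\rangle-f(S_{a_{1:l}})\big].$$
Consider two random instances:

- In instance I, subtract $\Lambda$ from every leaf with $v_l\notin S_{a_{1:l}}$ for some $l$.
- In instance II, also subtract $\Lambda$ from the remaining leaves with $a_{1:k}\ne a^*_{1:k}$, where $a^*$ is an independent uniform sequence.

By Lemma 2, all these instances belong to one environment and differ only in $z_0$. The randomness of the rule is therefore independent of the sets and of $a^*$.

Let $\Lambda\to\infty$. The true risky value tends to zero in both instances. For each realization of the rule, the risky estimate eventually equals the estimate with the penalized leaves deleted. Denote these limiting estimates by $\omega W^{\rm I}$ and $\omega W^{\rm II}$.

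*The gap between the estimates.* Fix a realization of the rule. Let $o$ be a node of the search tree at which $a_l$ is chosen. In instance I, the part of its estimate that comes from terms $l,\dots,k$ is $\omega W(o)$, where $W(o)=\max_aQ(o,a)$ and
$$Q(o,a)=\sum_iw_i\Big[\max_{v\in S}\langle v,x^i\rangle+W(o,a,i)\Big]-f(S),\qquad S=S_{a_{1:l-1}a}.$$
Here $W=0$ after level $k$. Telescoping along $a^*$ gives
$$W^{\rm I}-W^{\rm II}=\sum_{l=1}^k\sum_o w(o)\big[W(o)-Q(o,a_l^*)\big].\tag{6}$$
The inner sum is over nodes with choices $a^*_{1:l-1}$, and $w(o)$ is the product of the weights leading to $o$. These products are nonnegative and sum to one for each $l$. Every bracket is nonnegative.

We claim that, given $a^*_{1:l-1}$, each bracket is at least $\gamma\triangleq c\,\delta\sqrt{N\ln A}$ with probability at least a universal constant $c_0>0$.

For different $a$, the values $Q(o,a)$ depend on disjoint families of sets, so they are independent. For each $a$, reveal all sets at deeper levels. Then, for each of the $N$ points $x^i$, reveal membership in $S$ in decreasing order of $\langle v,x^i\rangle$ until a member is found. This exposes at most $2N$ bits in expectation. Call $a$ *good* if the number $n_a$ of unexposed bits is at least $4N$. By Markov's inequality, each $a$ is good with probability at least $1/2$, independently of the others. With probability at least $1/4$, there are therefore at least $\max\{2,A/2\}$ good actions. Condition on revealed information for which this holds.

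The unexposed bits are independent and fair, and $Q(o,a)$ is now a constant minus $f(S)$. Let $B_a$ count the unexposed members of $S$. By Lemma 5, $Q(o,a)+\delta(B_a-n_a/2)$ is a nonincreasing function of the unexposed bits. Let $m_a$ be a median of it. For good $a$, we have $\ln A\le n_a$, and the two parts of (F4) give
$$P(Q(o,a)\le m_a)\ge1/4,\qquad P(Q(o,a)\ge m_a+\gamma)\ge c/A.$$

Sort the good actions by $m_a$ and split them into a lower and an upper half, each of size at least $A/6$. With probability at least $1/24$, the action $a_l^*$ lies in the lower half and has value at most its $m_a$. Independently, with probability at least $1-(1-c/A)^{A/6}$, some action in the upper half exceeds its $m_a$ by at least $\gamma$. This proves the claim.

*The loss.* The weighted fraction of brackets in (6) that are at least $\gamma$ lies in $[0,1]$ and has mean at least $c_0$. With probability at least $c_0/2$, it is therefore at least $c_0/2$. On that event, $\omega(W^{\rm I}-W^{\rm II})\ge4\Delta$, where $\Delta=c_0\omega k\gamma/8$.

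Hence one of the events $\{\omega W^{\rm I}\ge2\Delta\}$ and $\{\omega W^{\rm II}\le-2\Delta\}$ has probability at least $c_0/4$. In the first case, use instance I with safe reward $\Delta$. In the second, use instance II with safe reward $-\Delta$. For large $\Lambda$, the first decision then loses at least $\Delta/2$ with probability at least $c_0/8$. By averaging, some fixed $z_0$ has loss at least
$$c\Delta\ge cL\sqrt{\frac{k\ln A}{N\ln2N}}\ge\frac{c\,\theta}{\sqrt N\ln2N}.\qquad∎$$

## Appendix D. Proof of Theorem 3

**Lemma 6.** *Let $X\sim\mathcal N(0,1)$, let $Y'$ be a random variable with finitely many values, and put $Y=\mathbb E[X\mid Y']$ and $D(X)=X-\mathbb E[Y\mid X]$. Use the $\kappa$-fold product of the law of $Y$ at every node. Then, the loss is at most $\mathbb E\max_p\langle g_p,D(x_{1:H})\rangle$, where $D$ acts coordinatewise.*

*Proof.* The functions $\hat V_t$ are convex in the innovations. By Jensen's inequality, $\hat V_t(d_t)$ is a submartingale under the rule's policy. Thus $\mathbb EF\ge\hat V_0$.

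Now take independent copies of $(X,Y)$ for all coordinates, and collect them in vectors $x$ and $y$. Run the optimal policy on $x$, and let $p$ be its path. The choice in stage $t$ is independent of $y_t$. Hence $\hat V_t$, evaluated along $p$ and $y$, is a supermartingale. Since $p$ is a function of $x$,
$$\hat V_0\ge\mathbb E[b_p+\langle g_p,y\rangle]=V_0^*-\mathbb E\langle g_p,D(x)\rangle.\qquad∎$$

*Main proof of (a).* A constant $Y'$ gives the most likely observation, with $D(X)=X$. There are at most $A^H$ paths, so (F1) bounds its loss by $\sqrt2\,\theta$. This also covers $n\le4$.

For $n\ge5$, let $m=\lfloor(n-3)/2\rfloor$, $\tau=4\sqrt{\ln(\kappa n)}$, and $\eta=\tau/m$. Clip $X$ to $[-\tau-\eta,\tau+\eta]$. Obtain $Y'$ by unbiased random rounding to an adjacent multiple of $\eta$, as in dual quantization [15]. Then $Y'$ takes $2m+3\le n$ values. Write $Y=f(Y')$.

For a grid point $y$ with $|y|\le\tau$, the density of $X-y$ given $Y'=y$ is proportional to
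$$(1-|u|/\eta)_+\,e^{-u^2/2}\,e^{-yu}.$$
As a function of the real parameter $y$, the mean of this density vanishes at $0$. Its derivative is minus the variance, which is at most $\eta^2$. Thus $|f(y)-y|\le\eta^2|y|$. Since $0$ is a grid point, it follows that $|D(X)|\le\eta^2|X|$ whenever $|X|\le\tau$.

For $X>\tau$, the possible values $f(\tau)$ and $f(\tau+\eta)$ lie in $[0,3\tau]$, because $\eta\le\tau$ and $\mathbb E[X\mid X\ge u]\le u+1$ for $u\ge0$. By symmetry, $|D(X)|\le3|X|$ whenever $|X|>\tau$.

Split $D=D_1+D_2$ according to these two cases. The function $D_1$ is odd, so $\mathbb Ee^{\lambda D_1}=\mathbb E\cosh(\lambda D_1)\le e^{\lambda^2\eta^4/2}$. Cauchy–Schwarz gives $\mathbb ED_2^2\le9\sqrt3\,e^{-\tau^2/4}\le16(\kappa n)^{-4}$. By Lemma 6 and (F1), the loss is at most
$$\sqrt2\,\eta^2\theta+4L\sqrt{\kappa H}\,(\kappa n)^{-2}\le C\theta\ln(2\kappa n)/n^2.\qquad∎$$

*Main proof of (b).* Put $\delta=\epsilon/(8H^2)$. Fix a path of length $t\ge1$. It has $M\le A^{H-1}$ completions $p$. Let $Y_p$ be the part of $\langle g_p,x_{1:H}\rangle$ that involves $x_t,\dots,x_H$. For $b\in\mathbb R^M$, let $\Phi_b(x_t)$ be the optimal continuation value when completion $p$ pays $b_p+Y_p$.

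Whatever the earlier measurements, the integrand of (1) at this path is some $\Phi_b$. We will find $N$ points such that
$$\sup_b\Big|\frac1N\sum_i\Phi_b(x^i)-\mathbb E\Phi_b(\xi)\Big|\le4\delta.\tag{7}$$
Using such points at every path gives $|\hat Q_t-Q_t^*|\le4\delta H$ by backward induction. Each decision then loses at most $8\delta H$, and the total loss is at most $\epsilon$.

Adding a constant to $b$ does not affect (7), so assume $\max_pb_p=0$. Let $Z=\max_p|Y_p|$. Since $\mathbb Ee^{Y_p^2/(4L^2)}\le\sqrt2$, we have $\mathbb EZ^2\le4L^2\ln(\sqrt2M)\le4\theta^2$. Put $T=64\theta^3/\delta^2$ and $b'_p=\max\{b_p,-T\}$.

Condition on $x_t$. Let $E$ be the event that an optimal policy for $b'$ ends at a leaf with $b_p<-T$. Its value is at least $-\mathbb E[Z\mid x_t]$ and at most $\mathbb E[Z\mid x_t]-TP(E\mid x_t)$. Hence $P(E\mid x_t)\le2\mathbb E[Z\mid x_t]/T$.

Modify that policy as follows. When it is about to enter a subtree in which all leaves have $b_p<-T$, it heads instead for a leaf of the current subtree with $b_p\ge-T$. The modification takes place exactly on $E$. There, the new payoff under $b$ is at most $2Z$ below the old payoff under $b'$. Therefore,
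$$0\le\Phi_{b'}(x_t)-\Phi_b(x_t)\le R(x_t)\triangleq2\sqrt{2\,\mathbb E[Z^2\mid x_t]\,\mathbb E[Z\mid x_t]/T}.$$
The function $R$ does not depend on $b$, and $\mathbb ER\le8\sqrt{\theta^3/T}=\delta$.

Rounding the entries of $b'$ up to multiples of $\delta$ raises $\Phi_{b'}$ by at most $\delta$, and leaves at most $(1+T/\delta)^M$ vectors. Each $\Phi_b$ is $L$-Lipschitz. For independent Gaussian points, (F1) therefore bounds the expectation of the left side of (7) by
$$2\,\mathbb ER+\delta+L\sqrt{2\ln\big(2(1+T/\delta)^M\big)/N}.$$
This is at most $4\delta$ for the stated $N$, so suitable points exist. ∎

## Appendix E. Proof of Theorem 4

**Lemma 7.** *Suppose that positive integers $k,J,m$ and a real number $\nu\ge1$ are given, and let $\tau=2\sqrt{\ln2\nu}$. If*
$$m\le\kappa k,\qquad N^k\le\nu^m,\qquad(4\tau\nu)^m\le A^J,\qquad r\triangleq H-k-J-1\ge1,$$
*then $\mathcal L_{\rm det}(N)\ge\kappa\sigma r\sqrt m/(64\tau\nu^2)$.*

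*Proof.* Let $G=\{i/\nu:i\in\mathbb Z,\ |i|\le\lceil\tau\nu\rceil\}$. Then $|G|\le4\tau\nu$ and $G\subset(-2\tau,2\tau)$. For $X\sim\mathcal N(0,1)$,
$$\mathbb E\operatorname{dist}(X,G)^2\le\frac1{4\nu^2}+\mathbb E(|X|-\tau)_+^2\le\frac1{4\nu^2}+e^{-\tau^2/2}=\frac1{2\nu^2}.\tag{8}$$

The root offers a safe path with constant total reward and a risky branch. The risky branch has no further choices during the first $k$ stages. Let $x\in\mathbb R^m$ consist of $m$ coordinates of the innovations of these stages. The next $J$ stages choose a vector $u\in G^m$. With $\omega=\kappa\sigma r/(4\tau\sqrt m)$, Lemma 2 realizes the total reward
$$\omega\big(\langle u,x\rangle-\|u\|^2/2\big)=\tfrac\omega2\big(\|x\|^2-\|x-u\|^2\big).\tag{9}$$
Call this instance I. Put $\Gamma=\omega m/(4\nu^2)$ and $v=\omega m/2-2\Gamma$. By (8), its true risky value is at least $v+\Gamma$.

Fix a deterministic rule for this environment. Innovations after stage $k$ do not affect (9), and the weights at each node sum to one. The risky estimate is therefore a weighted sum, over $N^k$ scenarios $x$, of the maximum of (9) over $u$. Choose one maximizer for each scenario, and let $S$ be the set of these maximizers.

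Obtain instance II by subtracting $\Lambda>0$ from the offset of every $u\notin S$. This changes only $z_0$, so the scenarios and their weights are unchanged. Every scenario keeps its maximum. Thus the risky estimate is exactly the same in both instances.

As $\Lambda\to\infty$, the true risky value in instance II tends to
$$\tfrac\omega2\big(m-\mathbb E\operatorname{dist}(x,S)^2\big)\le\tfrac\omega2\big(m-m/\nu^2\big)=v,$$
by (F3) and $|S|\le\nu^m$. Choose $\Lambda$ so that this value is at most $v+\Gamma/4$.

Let the safe reward in both instances be $v+\Gamma/2$ or $v+3\Gamma/4$, whichever is farther from the risky estimate. The agent makes the same first choice in both instances, with a margin of at least $\Gamma/8$. The safe choice loses at least $\Gamma/4$ in instance I, and the risky choice loses at least $\Gamma/4$ in instance II. ∎

*Main proof of (a).* Set
$$q=\min\{\kappa,\lceil\ln(AN)\rceil\},\qquad\nu=N^{1/q},\qquad j=\lceil3q\log_A(2\nu)\rceil.$$
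Then $\nu\le\max\{n,e\}$. Since $4\tau\nu\le(2\nu)^3$, we have $(4\tau\nu)^q\le A^j$. From $(2\nu)^{3q}=8^qN^3$ and $q\le\ln N+2.45\ln A$, we obtain
$$j+1\le5.1\log_AN+7.1\le H/2 .$$

Apply Lemma 7 with $k=\lfloor H/(2j+2)\rfloor$, $m=kq$, and $J=kj$. Then $r\ge H/3$. The hypothesis $\ln A\le\kappa$ gives $q\ge\ln A$, so $j+1\le6q\ln(2\nu)/\ln A$. Hence $m\ge H\ln A/(24\ln2\nu)$. The loss is at least $c\theta/(\nu^2\ln2\nu)$, and $\nu\le en$ completes the proof. ∎

*Main proof of (b).* Keep $q,\nu,j$ as above, and use the tree of Lemma 7 with $k=1$, $m=q$, and $J=j$. Again $r\ge H/3$. We replace Lemma 2 by the following SE construction, with $\beta=0$.

Place the starting location, the locations of all edges, the gates, and a forced safe chain far apart on the line. Let $o_1,\dots,o_m$ be the first $m$ locations of the initial risky macro-action. After the gate of leaf $u$, the agent must repeat one macro-action $r$ times. For each $i\le m$, this macro-action contains $\lfloor\kappa/m\rfloor$ locations placed so that their correlation with $o_i$ is $(u_i+2\tau)/(4\tau)\in(0,1)$. Its remaining locations are far from all others. Perturb coinciding locations slightly to make them distinct.

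Consider the limit of zero perturbations and infinite separations. The total reward of leaf $u$ becomes
$$b_u+\omega\langle u,x\rangle+2\tau\omega\langle\mathbf 1,x\rangle+\ell_u,\qquad\omega=\frac{r\lfloor\kappa/m\rfloor\sigma^2}{4\tau\sqrt{\sigma^2+\sigma_n^2}}\ge\frac{cL}{\tau m}.$$
Here $b_u$ is set freely by the gate, and $\ell_u$ is linear in the innovations of the last $r$ stages. The third term does not depend on $u$, and the fourth is realized after the last choice. Both have mean zero under the GP and under the rules in (b), so they affect neither the true values nor the estimates at the root. The proof of Lemma 7 then gives loss at least $\Gamma/4$ and decision margin at least $\Gamma/8$, where $\Gamma\ge cL/(\tau\nu^2)$.

One $\Lambda$ serves all the finitely many sets $S$ of size at most $N$, so only finitely many vectors $z_0$ are needed. For each of them, the coefficients $b_p,g_p$ converge to their limits, and so do the true values. The estimates converge uniformly over all rules with nonnegative weights and points of norm at most $B$. In an SE environment sufficiently near the limit, every such rule therefore makes the same first decision as it would in the limit. It loses at least $\Gamma/5\ge cL/(n^2\sqrt{\ln2n})$ for some $z_0$. ∎

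## Appendix F. Proof of Theorem 5

Let $\rho=\theta/\epsilon$. Then $\rho\ge\sqrt{H\ln A}\to\infty$.

*Upper bound.* Theorem 3(b) gives $\ln N_{\rm det}\le(1+o(1))H\ln A$. Suppose that $(\kappa/2)\ln\rho\le H\ln A$. Then $\kappa\le\rho^2$ for large $H$. Theorem 3(a) with $n=\lceil C\sqrt{\rho\ln\rho}\,\rceil$ gives $\ln N_{\rm det}\le(1+o(1))(\kappa/2)\ln\rho$.

*Lower bound.* Fix $\alpha\in(0,1/2)$ and set
$$\nu=\rho^{(1-\alpha)/2},\qquad q=\min\Big\{\kappa,\Big\lfloor\frac{2(1-\alpha)H\ln A}{\ln\rho}\Big\rfloor\Big\},$$
$$j=\Big\lceil\frac{q\ln\rho}{2\ln A}\Big\rceil,\qquad k=\Big\lfloor\frac{(1-\alpha/2)H}{j+1}\Big\rfloor.$$
The floor in $q$ tends to infinity. For large $H$, we have $k\ge1$, $4\tau\nu\le\sqrt\rho$, and $j+1\le q\ln\rho/\ln A$.

Lemma 7 thus applies to every $N\le\nu^q$, with $J=kj$, $m=kq\ge H\ln A/(4\ln\rho)$, and $r\ge\alpha H/2-1$. For large $H$, it yields
$$\mathcal L_{\rm det}(N)\ge\frac{c\alpha\theta}{\nu^2\ln\rho}=\frac{c\alpha\rho^\alpha}{\ln\rho}\,\epsilon>\epsilon .$$
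Therefore,
$$\ln N_{\rm det}\ge q\ln\nu\ge(1-\alpha)^2(1-o(1))\min\{H\ln A,(\kappa/2)\ln\rho\}.$$
Let $\alpha\to0$. The second form of the theorem follows from $N_{\rm iid}=\Theta(\rho^2)$. ∎

## Appendix G. Auxiliary Results

The following known results are used without proof.

**(F1)** [16] If $f$ is $\ell$-Lipschitz, then $\operatorname{Var}f(\xi)\le\ell^2$, and $X=f(\xi)-\mathbb Ef(\xi)$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$. The maximum of any $M$ random variables satisfying the latter bound has mean at most $\ell\sqrt{2\ln M}$.

**(F2)** [12] For Lipschitz $f$,
$$\ln\mathbb Ee^{f(\xi)}\le\mathbb E\sup_v\big[f(\xi+v)-\|v\|^2/2\big],\qquad \mathbb Ee^{f(\xi)-\mathbb Ef(\xi)}\le\mathbb Ee^{\|\nabla f(\xi)\|^2}.$$

**(F3)** [17] For $\xi\in\mathbb R^m$ and every finite nonempty $S\subset\mathbb R^m$, $\ \mathbb E\operatorname{dist}(\xi,S)^2\ge m|S|^{-2/m}$. This is the converse part of the Gaussian rate–distortion theorem.

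**(F4)** Two increasing events of independent bits are nonnegatively correlated, and so are two decreasing events (Harris's inequality [16]). If $B$ is binomial with parameters $n$ and $1/2$, then $P(B\le n/2-c\sqrt{nu})\ge ce^{-u}$ for $0\le u\le n$ [18].
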